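# How Many Estimating Equations Can Copula Weights Solve at Once?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional estimating equation can be solved by reweighting the responses with an estimated ratio of copula densities. Nagler and Vatter showed that this works simultaneously over Euclidean families of equations. We ask how far that restriction can be relaxed. We consider bounded identifying functions, a fixed covariate value in $\mathbb R^p$, and weights that lie in a known $\beta$-Hölder ball as functions of the covariate. The response distribution is arbitrary. For every family, we construct positive weights whose uniform error is controlled by an unconditional multiplier process with stable multipliers of index $(2\beta+p)/(\beta+p)$. A lower bound for every family shows that these weights are minimax up to a factor of order at most $\log n$. If sample averages converge over the family at the worst-case rate $n^{-1/\alpha}$, with $\alpha\neq2+p/\beta$, the minimax rate is exactly $n^{-1/\max(\alpha,\,2+p/\beta)}$. Weights that depend on the covariates alone cannot improve on $n^{-1/(\alpha+p/\beta)}$.

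*Keywords:* conditional distribution, generic chaining, minimax lower bound, stable process, Wasserstein distance

## 1. Introduction

Many regression targets solve an equation of the form $\mathrm E\{g_\theta(Y)\mid X=x\}=0$. Nagler and Vatter (2024) estimate the left-hand side by a weighted average over all observed responses, with weights derived from a copula. One set of weights then solves many equations, and the solutions are compatible with each other.

Their theory requires the identifying functions to form a Euclidean class, meaning that covering numbers grow polynomially. They also note that their kernel weights behave like the Nadaraya–Watson estimator in mean regression, and they look to structured copulas for gains. We show that copula weights can gain a power of $n$ without any such structure. The gain appears for families of equations too large for the existing theory.

Take their portfolio manager, who has five assets and two covariates. Suppose that returns are bounded and that the weight has two bounded derivatives in the covariates. One conditional mean can be estimated at the rate $n^{-1/3}$. She may instead want the conditional expectations of all convex, 1-Lipschitz losses. This family is not even Donsker for uniform returns, and no weights based on the covariates alone achieve a worst-case rate faster than $n^{-2/7}$. Suitable copula weights achieve $n^{-1/3}$ for the whole family.

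In general, let the weight be $\beta$-Hölder in the $p$ covariates, uniformly in the response, and put

$$\tau=\frac{\beta}{2\beta+p},\qquad q=\frac1{1-\tau}\in(1,2).$$

For a bounded family $\mathcal G$, let $\rho_k$ be the worst-case uniform error of an ordinary average of $k$ observations. We prove that the minimax risk of the conditional problem at a fixed point satisfies

$$c\max_{k\le n}\,(k/n)^\tau\rho_k\;\le\;R_n(\mathcal G)\;\le\;C\sum_{s:\,2^s\le n}(2^s/n)^\tau\rho_{2^s}.\tag{1}$$

The constants do not depend on $\mathcal G$, and each side is attained by a family for which the other is not. The rate $n^{-\tau}$ of a single regression (Stone, 1980) thus persists for all entropy exponents below $2+p/\beta$, beyond the Donsker boundary at $2$.

Section 2 constructs the weights, and Section 3 introduces some families of equations. Section 4 contains the results, and Section 5 relates them to earlier work. Assumptions and proofs are in the appendices.

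## 2. Weights for large families of equations

### 2.1 Estimating equations and copula weights

We observe $n$ independent copies of $(Y,X)\in\mathcal Y\times\mathbb R^p$, with $\mathcal Y\subseteq\mathbb R^d$, and condition on $X=0$. Write $P$ for the law of $Y$, $P_n$ for its empirical version, and $Pg=\int g\,dP$. Let $w(y,\cdot)$ be the conditional density of $X$ given $Y=y$ on $U=[-1/2,1/2]^p$. For continuous variables,

$$w(y,x)=\frac{c_{Y,X}\{F_{Y_1}(y_1),\dots,F_{X_p}(x_p)\}}{c_Y\{F_{Y_1}(y_1),\dots,F_{Y_d}(y_d)\}}\prod_{j=1}^pf_{X_j}(x_j).$$

This is the version of the copula weight used in the kernel estimator of Nagler and Vatter. With $w^*=w(\cdot,0)$, the target and its reweighted estimate are

$$\psi(g)=\mathrm E\{g(Y)\mid X=0\}=\frac{P(gw^*)}{Pw^*},\qquad \widehat\psi(g)=\frac{\sum_i\widehat w_i\,g(Y_i)}{\sum_i\widehat w_i}.\tag{2}$$

We measure the error by $\|\widehat\psi-\psi\|_{\mathcal G}=\sup_{g\in\mathcal G}|\widehat\psi(g)-\psi(g)|$.

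This error governs the solutions of the equations. Let $\mathcal G=\{g_{\theta,t}:\theta\in\Theta,\,t\in T\}$, with $\psi(g_{\theta^*})=0$ and $\|\psi(g_\theta)\|_T\ge\kappa\|\theta-\theta^*\|_T$. Any minimizer $\widehat\theta$ of $\|\widehat\psi(g_\theta)\|_T$ then satisfies $\|\widehat\theta-\theta^*\|_T\le2\|\widehat\psi-\psi\|_{\mathcal G}/\kappa$. Conversely, solving the equations with $g_{\theta,t}=g_t-\theta_t$ is the same as estimating $\psi$ on $\{g_t:t\in T\}$.

### 2.2 An estimator for the weights

Let $\mathcal G=\{g_1,g_2,\dots\}$ consist of $[0,1]$-valued functions, with $g_1=1$. We split each function into increments and estimate every increment with its own bandwidths. Ties below are broken lexicographically.

*Step 1.* Take the shortest initial segment of the vectors $(g_j(Y_i))_{i\le n}$ that approximates all of them to within $1/n$ in each coordinate. Let $\mathcal V$ consist of this segment and the zero vector. Choose sets $\mathcal V_s\subseteq\mathcal V$, with $\mathcal V_0=\{0\}$ and $|\mathcal V_s|\le2^{2^s}$, that minimize

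$$\Gamma=\frac1n\max_{v\in\mathcal V}\sum_{s\ge0}2^{s\tau}\min_{v'\in\mathcal V_s}\|v-v'\|_q .$$

Stop with $\mathcal V_s=\mathcal V$ once the size constraint allows it. For $s\ge1$, let $\mathcal L_s$ be the set of nonzero differences between a point of $\mathcal V_s$ and a point of $\mathcal V_{s-1}$.

*Step 2.* Let $K$ be a bounded kernel supported on $U$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. For $v\ne0$ and $u\ge1$, define

$$\Lambda_u(v)=\sum_{i:\,0<\sigma_i\le1}v_i\,\sigma_i^{-p}K(X_i/\sigma_i),\qquad \sigma_i^{2\beta+p}=\frac{u|v_i|^q}{\|v\|_q^q}.$$

*Step 3.* Let $\widehat a$ minimize

$$Z(a)=\max_{s\ge1}\max_{v\in\mathcal L_s}\frac{|\Lambda_{2^{s+2}}(v)-\langle v,a\rangle|}{2^{s\tau}\|v\|_q}$$

over $a\in[0,L]^n$, where $L$ is the Hölder bound. Use $\widehat w_i=\widehat a_i+1/n$ in (2).

The weights are positive, so $\widehat\psi$ is a probability measure. In particular, its quantiles do not cross.

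## 3. Examples

We describe the size of a family by

$$\rho_k=\sup_P\mathrm E\|P_k-P\|_{\mathcal G},$$

where $P$ ranges over all laws on $\mathcal Y$. Two standard facts give its order in the examples.

First, a sup-norm entropy of order $\epsilon^{-\alpha}$ with $\alpha>2$ implies $\rho_k\lesssim k^{-1/\alpha}$, by Dudley's bound. Second, suppose that there are $2k$ points $y_i$ and numbers $b_i$ such that $\mathcal G$ realizes all patterns $g(y_i)\in\{b_i,b_i+\delta\}$. A sample of size $k$ from the uniform law on these points misses at least half of them, so

$$\rho_k\ge\delta/2.\tag{3}$$

**Example 1 (Distribution functions).** Indicators of a class of sets with Vapnik–Chervonenkis dimension $\nu$ satisfy $\rho_k\lesssim\min\{1,(\nu/k)^{1/2}\}$. Half-spaces, which identify the quantiles of all linear portfolios, have $\nu=d+1$. These families are Euclidean.

**Example 2 (Convex losses).** The convex, 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$ have entropy of order $\epsilon^{-d/2}$ (Bronshtein, 1976). To apply (3), add disjoint smooth bumps with width of order $k^{-1/d}$ and height $ck^{-2/d}$ to $\|y\|^2/(4d)$. Thus $\rho_k\asymp k^{-2/d}$ for $d\ge5$.

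**Example 3 (Lipschitz losses).** Let $\mathrm{Lip}$ consist of all 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$. The corresponding error is equivalent to the Wasserstein distance $W_1$, and $\rho_k\asymp k^{-1/d}$ for $d\ge3$.

**Example 4 (Two critical families).** Let $I_s=\{2^s,\dots,2^{s+1}-1\}$. The family $\mathcal G_0$ on the positive integers consists of the constant $1$ and all functions $2^{-s\tau}\mathbb 1_A$ with $s\ge0$ and $A\subseteq I_s$. The family $\mathcal G_1$ consists of all $g:[0,1]\to[0,1]$ with $|g(y)-g(y')|\le|y-y'|^\tau$.

## 4. Minimax theory

### 4.1 Setup and notation

Assumptions (A1)–(A3) are stated in Appendix A. They bound the $\beta$-Hölder norm of each $w(y,\cdot)$ by $L$, keep the covariate density at $0$ above $1/L$, and normalize the bounded family $\mathcal G$. Define

$$R_n(\mathcal G)=\inf_{\widetilde\psi}\sup_{P,w}\mathrm E\|\widetilde\psi-\psi\|_{\mathcal G}.$$

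The infimum is over all estimators, and the supremum is over all models satisfying (A1)–(A2). We write $R_n(\mathcal G,P)$ when $P$ is fixed and known.

Constants $c,C>0$ depend only on $\beta$, $p$, $L$ and $K$, unless indicated otherwise. In statements about a particular family, $\asymp$ may hide constants depending on that family. Covering numbers are denoted by $N$.

### 4.2 Main results

Let $\zeta_1,\zeta_2,\dots$ be independent of each other and of the data, with characteristic function $e^{-|z|^q}$. Averaging over these multipliers only, put

$$S_n=\mathrm E_\zeta\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\zeta_i\,g(Y_i)\Big|.$$

**Theorem 1 (Stable multiplier bound).** *Under (A1)–(A3), for all $n\ge1$ and $z\ge1$,*

$$\Pr\big(\|\widehat\psi-\psi\|_{\mathcal G}>CzS_n\big)\le2e^{-z},\qquad \mathrm E\|\widehat\psi-\psi\|_{\mathcal G}\le C\,\mathrm ES_n .$$

The statistic $S_n$ involves no covariates. With Gaussian multipliers, it would bound the expected error of unconditional averages. Conditioning is paid for by lowering the stability index from $2$ to $q$. The first inequality also gives conservative confidence bands in finite samples.

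**Theorem 2 (Minimax risk).** *Under (A1)–(A3), the bounds (1) hold for all $n\ge1$. The upper bound holds for the worst-case risk of $\widehat\psi$.*

The maximum and the sum in (1) differ by a factor of at most $1+\log_2n$. No formula based on the order of $(\rho_k)$ can remove this gap.

**Proposition 1 (Both bounds are attained).** *Both families in Example 4 have $\rho_k\asymp k^{-\tau}$. Under (A1)–(A2),*

$$R_n(\mathcal G_0)\asymp n^{-\tau},\qquad R_n(\mathcal G_1)\asymp n^{-\tau}\log n .$$

The next result gives a replacement for the Euclidean condition. It also shows that the exponent cannot be improved at any response law, even a known one.

**Theorem 3 (Entropy threshold).** *Assume (A1)–(A3).*

*(i) With $\mathcal J=\int_0^1\sup_Q\{\log N(\epsilon,\mathcal G,L_q(Q))\}^\tau d\epsilon$, where $Q$ ranges over finitely supported laws,*
$$\mathrm E\|\widehat\psi-\psi\|_{\mathcal G}\le C(1+\mathcal J)\,n^{-\tau}.$$

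*(ii) Fix any $P$. If $\liminf_n n^\tau R_n(\mathcal G,P)<\infty$, then*
$$\log N(\epsilon,\mathcal G,L_q(P))=O(\epsilon^{-(2+p/\beta)})\quad\text{as }\epsilon\to0.$$
*This remains true if the weights are required to be smooth in $y$, with prescribed positive bounds on finitely many of their $y$-derivatives.*

Our weights depend on the responses and on $\mathcal G$. Neither dependence can be dropped.

**Theorem 4 (Limits of simpler weights).** *Assume (A1)–(A3), and let $\widetilde\psi(g)=\sum_ia_ig(Y_i)$.*

*(i) If the real numbers $a_i$ depend on $X_1,\dots,X_n$ only, then for every $k\le n$,*
$$\sup_{P,w}\mathrm E\|\widetilde\psi-\psi\|_{\mathcal G}\ge c\min\{(k/n)^{\beta/p},\rho_k\}.$$

*(ii) Let $P$ be uniform on $[0,1]^d$, and let $(a_i)$ be any probability vector computed from the data. Suppose that $\mathrm E|\widetilde\psi(g)-\psi(g)|\le\delta$ for some $\delta>0$, all $w$, and each measurable $g$ with values in $[0,1]$. Then, with $c$ also depending on $d$,*
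$$\sup_w\mathrm E\|\widetilde\psi-\psi\|_{\mathrm{Lip}}\ge c\,(1+n\delta^{p/\beta})^{-1/d}.$$

Part (i) covers Nadaraya–Watson, local polynomial and nearest neighbor weights whose tuning does not use the responses. Part (ii) concerns weights that are fitted before the equations are chosen. If they attain $n^{-\tau}$ uniformly over single bounded equations, their worst-case Wasserstein error is at least of order $n^{-2\tau/d}$. For $d\ge3$, this misses the minimax rate by a power of $n$.

### 4.3 Examples continued

**Corollary 1.** *Assume (A1)–(A3).*

*(i) If $\rho_k\asymp k^{-1/\alpha}$ and $\alpha\ne2+p/\beta$, then $R_n(\mathcal G)\asymp n^{-1/\max(\alpha,\,2+p/\beta)}$. Weights depending only on the covariates have worst-case risk at least of order $n^{-1/(\alpha+p/\beta)}$.*

*(ii) In Example 1, $R_n(\mathcal G)\asymp\min(1,\nu/n)^\tau$, with constants independent of the class.*

For the portfolio manager, $d=5$ and $p=\beta=2$, which gives the following rates.

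| Family | $\alpha$ | Minimax rate | Lower bound for covariate-only weights |
|---|---|---|---|
| Half-spaces | $2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Convex Lipschitz losses | $5/2$ | $n^{-1/3}$ | $n^{-2/7}$ |
| Lipschitz losses | $5$ | $n^{-1/5}$ | $n^{-1/6}$ |

## 5. Discussion

The closest result we know of is due to Tang and Yang (2025). They take $\mathcal G$ to be a $\gamma$-Hölder ball and average the loss over the covariate. For conditional densities with smoothness $b$ in the response, they obtain the minimax rate

$$n^{-\tau}+n^{-(b+\gamma)/(2b+d+bp/\beta)}$$

up to logarithmic factors. The threshold $d/\gamma=2+p/\beta$ for Hölder balls therefore already appears in their work. They also treat manifolds that move with the covariate, which (A1) is not designed to cover. Kunkel, Trabs and Gneiting (2026) find a similar regime for a class of scoring rules.

Local averages in Wasserstein distance are studied by Dombry, Modeste and Pic (2023) and by Bénézet, Cheng and Jaimungal (2024). The latter obtain the rate $n^{-1/(d+p)}$ for $d\ge3$, assuming only that the conditional law is Lipschitz in Wasserstein distance.

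Our results add to this literature in four ways:

- They cover every bounded family and every response law, with no smoothness in the response.
- For polynomial rates there is no logarithmic loss away from the threshold. At the threshold, a full factor $\log n$ can be necessary.
- The upper bound is attained by reweighting the sample, and the error is bounded by a constant times an observable statistic.
- Local averaging is shown to lose a power of $n$ whenever $\rho_k\asymp k^{-1/\alpha}$ with $\alpha>2$.

Several ideas in the proofs are borrowed. Estimating the links of a chain separately follows Mendelson and Zinn (2006) and Bartl and Mendelson (2025). Step 3 is a minimum distance fit in the spirit of Yatracos (1985). The link to stable processes rests on a theorem of Talagrand (1988), and the multiplier inequality is of the type in Han and Wellner (2019). The convexity argument for Theorem 3(ii) adapts Bourgain et al. (1989). Theorem 4(ii) uses the random-function device of Robins and Ritov (1997); see also Bickel and Ritov (2003).

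The estimator requires $\beta$ and $L$, and we make no claim that it can be computed efficiently. Unlike Nagler and Vatter, we derive no limiting distribution.

## Appendix A. Assumptions

Fix $\beta>0$ and $L\ge2$, and let $\ell=\lceil\beta\rceil-1$. The norm $\|\cdot\|_\beta$ on $U$ is the maximum of the sup-norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

**(A1)** The function $w$ is measurable, and $\|w(y,\cdot)\|_\beta\le L$ for all $y$.

**(A2)** $Pw^*\ge1/L$.

**(A3)** $\mathcal G$ is a countable family of measurable functions from $\mathcal Y$ to $[0,1]$. It contains the constant $1$, and $g(y^+)-g(y^-)\ge1/2$ for some $g\in\mathcal G$ and $y^\pm\in\mathcal Y$.

Assumption (A1) holds, for some $L$, for every nonsingular Gaussian copula with smooth positive covariate densities and arbitrary response margins. For $\beta=2$, it also follows from the smoothness condition of Nagler and Vatter's kernel estimator when $f_Y$ is bounded away from zero on $\mathcal Y$.

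Assumption (A3) is a normalization. A countable bounded family with a nonconstant member satisfies it after we shift its members, rescale, and adjoin $1$. Each uncountable family in Section 3 consists of pointwise limits from a countable subfamily, and we identify the two. This changes no distance between measures.

## Appendix B. Proofs

Throughout, $\varepsilon_i$ are independent random signs. We use symmetrization, contraction and Dudley's bound as in Ledoux and Talagrand (1991). The inequalities of Pinsker and Fano and Assouad's reduction are in Tsybakov (2009).

### B.1 A single increment

Write $\mathbf w=(w^*(Y_i))_{i\le n}\in[0,L]^n$.

**Lemma 1.** *Assume (A1), and let $v\ne0$ and $u,z\ge1$. Given the responses, each of $|\Lambda_u(v)-\langle v,\mathbf w\rangle|$ and $|\langle v,\varepsilon\rangle|$ exceeds $Czu^\tau\|v\|_q$ with probability at most $2e^{-zu}$.*

*Proof.* Normalize $\|v\|_q=1$ and discard zero coordinates. Since $q\tau=q-1$, we have $\sigma_i^\beta=u^\tau|v_i|^{q-1}$ and $\sigma_i^{\beta+p}=u^{1-\tau}|v_i|$. Hence

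$$\sum_i|v_i|\sigma_i^\beta=u^\tau,\qquad |v_i|\sigma_i^{-p}=u^{\tau-1}\sigma_i^\beta,\qquad\sum_iv_i^2\sigma_i^{-p}=u^{2\tau-1}.$$

By Taylor's formula, an index with $\sigma_i\le1$ contributes a bias of at most $C|v_i|\sigma_i^\beta$. An index with $\sigma_i>1$ contributes at most $L|v_i|\le L|v_i|\sigma_i^\beta$. The total bias is thus at most $Cu^\tau$.

The summands of $\Lambda_u(v)$ are conditionally independent and bounded by $Cu^{\tau-1}$. Their variances add up to at most $Cu^{2\tau-1}$. Bernstein's inequality gives the first claim.

For the second, the coordinates with $\sigma_i>1$ have absolute sum at most $u^\tau$. The others have sum of squares at most $u^{2\tau-1}$, and Hoeffding's inequality applies. ∎

### B.2 Proof of Theorems 1 and 3(i)

We first bound the error in terms of $\Gamma$. The vector of ones lies in $\mathcal V$, so the term $s=0$ gives $\Gamma\ge n^{1/q-1}=n^{-\tau}$.

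Condition on the responses. Since $|\mathcal L_s|\le2^{2^{s+1}}$, Lemma 1 gives, for $z\ge1$,

$$\Pr\{Z(\mathbf w)>Cz\mid Y_1,\dots,Y_n\}\le\sum_{s\ge1}2\cdot2^{2^{s+1}}e^{-z2^{s+2}}\le e^{-z}.\tag{4}$$

Because $Z(\widehat a)\le Z(\mathbf w)$, each $v\in\mathcal L_s$ satisfies $|\langle v,\widehat a-\mathbf w\rangle|\le2Z(\mathbf w)2^{s\tau}\|v\|_q$. For $v\in\mathcal V$, let $\pi_sv$ be a nearest point in $\mathcal V_s$. Then

$$v=\sum_{s\ge1}(\pi_sv-\pi_{s-1}v),\qquad\sum_{s\ge1}2^{s\tau}\|\pi_sv-\pi_{s-1}v\|_q\le3n\Gamma.$$

Accounting for the two approximations of size $1/n$ in Steps 1 and 3, we obtain

$$\sup_g\Big|\frac1n\sum_i(\widehat w_i-\mathbf w_i)g(Y_i)\Big|\le6Z(\mathbf w)\Gamma+\frac{L+1}n.\tag{5}$$

The same chaining argument, with the second claim of Lemma 1, shows that $\mathrm E_\varepsilon\sup_g|n^{-1}\sum_i\varepsilon_ig(Y_i)|\le C\Gamma$. By contraction,

$$r:=\mathrm E_\varepsilon\sup_g\Big|\frac1n\sum_i\varepsilon_i\mathbf w_ig(Y_i)\Big|\le C\Gamma.$$

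Let $D=\sup_g|(P_n-P)(gw^*)|$. By symmetrization, $D-2r$ has nonpositive mean. Changing one response changes it by at most $3L/n$. The bounded differences inequality and $n^{-1/2}\le\Gamma$ now give

$$\mathrm ED\le C\,\mathrm E\Gamma,\qquad\Pr(D>Cz\Gamma)\le e^{-z}.\tag{6}$$

Put $\Psi(g)=P(gw^*)$ and $\widehat\Psi(g)=n^{-1}\sum_i\widehat w_ig(Y_i)$. We have

$$\Psi(1)\{\widehat\psi(g)-\psi(g)\}=\widehat\psi(g)\{\Psi(1)-\widehat\Psi(1)\}+\widehat\Psi(g)-\Psi(g).$$

By (A2) and (A3), $\|\widehat\psi-\psi\|_{\mathcal G}\le2L\|\widehat\Psi-\Psi\|_{\mathcal G}$. Together with (4)–(6), this proves both claims of Theorem 1 with $\Gamma$ in place of $S_n$.

We now use the following theorem of Talagrand (1988); see also Talagrand (2005, Section 2.3). Let $1<q<2$ and $\tau=1-1/q$. Every finite $\mathcal V\subset\mathbb R^n$ has successively finer partitions $\mathcal A_s$, with $|\mathcal A_0|=1$ and $|\mathcal A_s|\le2^{2^s}$, such that

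$$\max_{v\in\mathcal V}\sum_{s\ge0}2^{s\tau}\operatorname{diam}_{\ell_q}A_s(v)\le C_q\,\mathrm E\max_{v\in\mathcal V}\langle v,\zeta\rangle .$$

Here $A_s(v)$ is the cell containing $v$. Selecting one point per cell, and $0$ at level zero, gives $\Gamma\le CS_n$. This proves Theorem 1.

Alternatively, take each $\mathcal V_s$ with $s\ge1$ to be an optimal net of the permitted size. Let $e_s$ be its radius in the norm $n^{-1/q}\|\cdot\|_q$, which is the norm of $L_q(P_n)$. For $\epsilon<e_s$, covering $\mathcal V$ at radius $\epsilon$ requires more than $2^{2^s}$ of its points. Summing a geometric series for each $\epsilon$ gives

$$\sum_{s\ge1}2^{s\tau}e_s=\int_0^1\sum_{s\ge1:\,e_s>\epsilon}2^{s\tau}\,d\epsilon\le C(1+\mathcal J).$$

Hence $\Gamma\le C(1+\mathcal J)n^{-\tau}$, which proves Theorem 3(i). ∎

### B.3 Perturbations for the lower bounds

Fix a smooth function $\phi$ supported in $U$ and constant on $U/4$, with $\int\phi=0$, $\phi(0)>0$ and $|\phi|\le\phi(0)$. Put $\phi_\sigma(x)=\sigma^\beta\phi(x/\sigma)$. After multiplying $\phi$ by a small constant, we may assume that $\int\phi^2\le1/16$ and

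$$\Big\|\sum_sb_s\phi_{\sigma_s}\Big\|_\beta\le\frac12\tag{7}$$

whenever $|b_s|\le1$ and $(\sigma_s)$ is a finite geometric sequence in $(0,1]$ with ratio $2^{1/(2\beta+p)}$.

To verify (7), note that derivatives of order at most $\ell$ are bounded by $C\sum_s\sigma_s^{\beta-\ell}$. If $\beta$ is not an integer, those of order $\ell$ change over a distance $h$ by at most

$$C\sum_s\sigma_s^{\beta-\ell}\min(1,h/\sigma_s)\le Ch^{\beta-\ell}.$$

If $\beta$ is an integer, the derivatives of order $\beta$ of $\phi_{\sigma_s}$ are bounded and vanish outside $\sigma_sU\setminus(\sigma_sU/4)$. These sets have bounded overlap.

Thus $1+\sum_sb_s(y)\phi_{\sigma_s}$ is a conditional density on $U$ with values in $[1/2,3/2]$, and it satisfies (A1)–(A2). For two such weights with the same $P$, the $\chi^2$ bound gives

$$\mathrm{KL}\le2n\iint(w-w')^2\,dx\,dP\tag{8}$$

for the full sample. The factor $2$ can be omitted when the second weight is $w'=1$.

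### B.4 Proof of Theorem 2

*Upper bound.* Let $\zeta^*_1\ge\dots\ge\zeta_n^*$ be the ordered values of $|\zeta_i|$. Since $\Pr(|\zeta_1|>z)\le Cz^{-q}$, Markov's inequality gives $\Pr(\zeta_k^*>z)\le Cn/(kz^q)$. Therefore $\mathrm E\zeta_k^*\le C(n/k)^{1/q}$.

By symmetry and exchangeability, $\mathrm ES_n=\mathrm E\sup_g|n^{-1}\sum_i\zeta_i^*\varepsilon_ig(Y_i)|$. Split the sum into the blocks $2^s\le i<2^{s+1}$ and apply contraction to each. This gives

$$\mathrm ES_n\le C\sum_{2^s\le n}(2^s/n)^\tau\,\mathrm E\sup_g\Big|2^{-s}\sum_{i\le2^s}\varepsilon_ig(Y_i)\Big|\le C\sum_{2^s\le n}(2^s/n)^\tau(2\rho_{2^s}+2^{-s/2}).$$

As $\tau<1/2$, the terms $2^{-s/2}$ contribute at most $Cn^{-\tau}$. They are absorbed because (A3) implies $\rho_1\ge1/4$. Now apply Theorem 1.

*Lower bound.* Fix $k\le n$ and points $y_j^\pm$, $j\le k$, not necessarily distinct. Let $\sigma^{2\beta+p}=k/n$. For $\omega\in\{\pm1\}^k$, generate an observation as follows. Draw $(J,\xi)$ uniformly from $\{1,\dots,k\}\times\{\pm1\}$, set $Y=y_J^\xi$, and draw $X$ from the density $1+\xi\omega_J\phi_\sigma$ on $U$.

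The density of $X$ given $Y$ is an average of such densities, so (A1)–(A2) hold. Moreover, $X$ is uniform and

$$\psi_\omega=P+\frac{\lambda}{2k}\sum_j\omega_jD_j,\qquad\lambda=\phi(0)(k/n)^\tau,\qquad D_j(g)=g(y_j^+)-g(y_j^-).$$

Give $\omega$ the uniform prior and reveal $(J,\xi)$ for every observation. This can only lower the Bayes risk. By (8), applied with $(J,\xi)$ as the response, flipping one coordinate of $\omega$ gives a divergence of at most $8\int\phi^2\le1/2$. By Pinsker's inequality, any guess of $\omega_j$ is wrong with probability at least $1/4$.

Let $\omega'$ be a conditionally independent draw from the posterior. Then $\mathrm E|\omega_j-\omega_j'|$ is at least $1/2$, and it is the same for all $j$. The likelihood factorizes over $j$, so the differences $\omega_j-\omega'_j$ are independent and symmetric given the data. The triangle inequality and Jensen's inequality give, for any estimator,

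$$\begin{aligned}\mathrm E\|\widetilde\psi-\psi_\omega\|_{\mathcal G}&\ge\tfrac12\mathrm E\|\psi_\omega-\psi_{\omega'}\|_{\mathcal G}=\frac\lambda{4k}\mathrm E\Big\|\sum_j\varepsilon_j|\omega_j-\omega_j'|D_j\Big\|_{\mathcal G}\\&\ge\frac\lambda{8k}\mathrm E\Big\|\sum_j\varepsilon_jD_j\Big\|_{\mathcal G}.\end{aligned}$$

This bounds $R_n(\mathcal G)$ for every choice of points. Average over points drawn independently from any law $Q$. By symmetrization, $R_n(\mathcal G)\ge(\lambda/8)\mathrm E\|Q_k-Q\|_{\mathcal G}$. Take the supremum over $Q$. ∎

### B.5 Proof of Proposition 1

Inequality (3) gives $\rho_k\gtrsim k^{-\tau}$ for both families. For $\mathcal G_0$, use a block of size between $2k$ and $4k$. For $\mathcal G_1$, use $2k$ equally spaced points.

*The family $\mathcal G_0$.* Given the responses, stability allows us to write

$$\frac1n\sum_{i:\,Y_i=y}\zeta_i=n^{-\tau}P_n(\{y\})^{1/q}\zeta_y',$$

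where each $\zeta_y'$ has the law of $\zeta_1$. Consequently,

$$S_n\le n^{-\tau}\big(\mathrm E|\zeta_1|+\mathrm E_\zeta\max_sW_s\big),\qquad W_s=2^{-s\tau}\sum_{y\in I_s}P_n(\{y\})^{1/q}|\zeta_y'|.$$

By Hölder's inequality, the coefficients in $W_s$ sum to at most $m_s=P_n(I_s)^{1/q}$. Jensen's inequality and the stable tail bound give

$$\mathrm E_\zeta(W_s-1)_+\le\mathrm E_\zeta(m_s|\zeta_1|-1)_+\le CP_n(I_s).$$

Summing over $s$ yields $S_n\le Cn^{-\tau}$. Theorems 1 and 2 now give $c\rho_n\le R_n(\mathcal G_0)\le Cn^{-\tau}$, which proves both claims for $\mathcal G_0$.

*The family $\mathcal G_1$.* Its sup-norm entropy is of order $\epsilon^{-1/\tau}$, so $\rho_k\lesssim k^{-\tau}$. Theorem 2 gives the upper bound on the risk.

For the lower bound, let $P$ be uniform on $[0,1]$. Take a Lipschitz orthonormal wavelet $\chi$ supported in $[0,2^m]$ for an integer $m$, and put

$$\chi_{s,l}(y)=\chi\{2^m(2^sy-l)\}/\|\chi\|_\infty,\qquad0\le l<2^s.$$

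These functions are centered and orthogonal, with $P\chi_{s,l}^2=c2^{-s}\le2^{-s}$. At each level $s$, at most one of them is nonzero at any point. With $\sigma_s^{2\beta+p}=2^s/n$, define

$$w_\omega(y,x)=1+\sum_{2^s\le n}\sum_l\omega_{s,l}\,\chi_{s,l}(y)\phi_{\sigma_s}(x),\qquad\omega_{s,l}=\pm1.$$

These weights are admissible by (7), and $X$ is uniform. By (8), flipping one sign gives a divergence of at most $1/2$.

For small $c'$ and any $|b_{s,l}|\le1$, the function $1/2+c'\sum_{s,l}2^{-s\tau}b_{s,l}\chi_{s,l}$ belongs to $\mathcal G_1$. This follows from $\sum_s2^{-s\tau}\min(1,2^sh)\le Ch^\tau$. Choosing $b=(\omega-\omega')/2$ and using orthogonality, we get

$$\|\psi_\omega-\psi_{\omega'}\|_{\mathcal G_1}\ge cn^{-\tau}\sum_{2^s\le n}2^{-s}\sum_l\mathbb 1(\omega_{s,l}\ne\omega_{s,l}').$$

Replacing an estimator by the nearest $\psi_{\omega'}$ at most doubles its loss. Under the uniform prior, each sign is then wrong with probability at least $1/4$. Every level contributes at least $cn^{-\tau}$ to the risk, and there are $1+\lfloor\log_2n\rfloor$ levels. ∎

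### B.6 Proof of Theorem 3(ii)

Here $\|\cdot\|$ denotes the norm of $L_q(P)$. Let $\mathcal F$ be a finite subset of $\{g-Pg:g\in\mathcal G\}$. Let $M(\epsilon)$ be the largest size of a subset of $\mathcal F$ with pairwise distances at least $\epsilon$, and put

$$B=\max_{\epsilon>0}\epsilon\{\log M(\epsilon)\}^\tau.$$

We show that $\liminf_n n^\tau R_n(\mathcal G,P)\ge cB$ whenever $B$ exceeds a constant. The hypothesis then bounds $B$ uniformly in $\mathcal F$. The theorem follows, because $1/\tau=2+p/\beta$ and undoing the centering adds only $O(\log(1/\epsilon))$ to the entropy.

Let $\epsilon\le2$ attain the maximum, and put $H=\log M(\epsilon)=(B/\epsilon)^{1/\tau}$. This is large when $B$ is large. Since $\log M(2\epsilon)\le2^{-1/\tau}H\le H/4$, some ball of radius $2\epsilon$ centered in $\mathcal F$ contains at least $e^{3H/4}$ points that are $\epsilon$-separated. Subtract the center from these points.

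Let $4\eta>0$ be the modulus of uniform convexity of $L_q$ at $1/2$. For large $B$, the pigeonhole principle leaves at least $e^{H/2}$ differences $f_j$ with norms in $[r-\eta\epsilon,r]$, for some $r\in[\epsilon/2,2\epsilon]$. Uniform convexity gives

$$\|f_j+f_l\|\le2r(1-4\eta)\le2r-4\eta\epsilon,\qquad j\ne l.$$

Take $h_j$ in the unit ball of the dual space $L_{1/\tau}(P)$ with $P(h_jf_j)=\|f_j\|$. Then $P(h_lf_j)\le\|f_j+f_l\|-\|f_l\|\le r-3\eta\epsilon$. Hence $P\{(h_j-h_l)f_j\}\ge2\eta\epsilon$.

By density of simple functions and regularity of $P$, we may replace each $h_j$ by a finite sum $\sum_mb_{jm}\chi_{jm}$ with $b_{jm}\neq0$. Here the $\chi_{jm}$ are smooth and $[0,1]$-valued, with disjoint compact supports for each $j$, and

$$\sum_m|b_{jm}|^{1/\tau}P\chi_{jm}\le1,\qquad P\{(h_j-h_l)f_j\}\ge\eta\epsilon\quad(j\ne l).$$

Define

$$w_j(y,x)=1+\sum_m\operatorname{sign}(b_{jm})\chi_{jm}(y)\phi_{\sigma_{jm}}(x),\qquad\sigma_{jm}^\beta=|b_{jm}|(H/n)^\tau.$$

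These weights are admissible for large $n$, and each of their $y$-derivatives tends to zero uniformly. By (8), their divergence from the model with weight $1$ is at most $H/16$. By Fano's inequality, every test of the index $j$ has average error probability at least $1/2$ when $B$ is large.

Finally, $w_l(\cdot,0)=1+\lambda h_l$ with $\lambda=\phi(0)(H/n)^\tau$. Thus $\psi_l(f_j)=\lambda P(h_lf_j)+O(\lambda^2)$ as $n\to\infty$. Each $f_j$ is a constant plus a difference of two members of $\mathcal G$. For large $n$ and $j\ne l$, it follows that

$$\|\psi_j-\psi_l\|_{\mathcal G}\ge\lambda\eta\epsilon/3=cBn^{-\tau}.$$

The reduction from estimation to testing completes the proof. ∎

### B.7 Proof of Theorem 4

In all models below, $X$ is uniform on $U$. For $\sigma\le1$, put $I=\{i:X_i\in\sigma U\}$ and $A=\sum_{i\in I}|a_i|$.

(i) Take $\sigma^p=k/(4n)$, so that $\Pr(|I|>k)\le1/4$. The law of $(I,A)$ is the same in all these models.

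Suppose first that $\Pr(A<1/2)\ge1/2$. Take $g$ and $y^\pm$ from (A3), let $P$ be uniform on $\{y^+,y^-\}$, and let $w(y^\pm,\cdot)=1\pm\omega\phi_\sigma$. Given the covariates, the biases of $\widetilde\psi(g)$ under $\omega=1$ and $\omega=-1$ differ by

$$\{g(y^+)-g(y^-)\}\Big|\sum_ia_i\phi_\sigma(X_i)-\phi_\sigma(0)\Big|.$$

On $\{A<1/2\}$, this is at least $\phi_\sigma(0)/4$. One of the two risks is therefore at least $c\sigma^\beta$, as required.

Otherwise, $\Pr(A\ge1/2,\,|I|\le k)\ge1/4$. Let $Y\sim P$ be independent of $X$, and put $D_i(g)=g(Y_i)-g(Y_i')$ for independent copies $Y_i'$. Given the covariates,

$$2\mathrm E\|\widetilde\psi-P\|_{\mathcal G}\ge\mathrm E\Big\|\sum_{i\in I}|a_i|D_i\Big\|_{\mathcal G}\ge\frac Ak\,\mathrm E\Big\|\sum_{i\le k}D_i\Big\|_{\mathcal G}\ge A\,\mathrm E\|P_k-P\|_{\mathcal G}$$

on $\{|I|\le k\}$. The first step uses symmetrization and drops the centered terms outside $I$. The second pads the coefficients with zeros to length $k$ and averages over their permutations. Now integrate over the covariates and take the supremum over $P$.

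(ii) Take $\sigma=\min[1,\{8\delta/\phi(0)\}^{1/\beta}]$. We first find a model with $w\le3/2$ and $\mathrm EA\ge1/2$. If $\sigma=1$, the weight $w=1$ will do.

Otherwise, divide the cube into $m$ pairs of cells, all of equal volume. Let $h$ equal $\omega_j$ and $-\omega_j$ on the two cells of pair $j$, and put $w(y,x)=1+h(y)\phi_\sigma(x)$. Then $\psi(h)=8\delta$. The hypothesis, applied to $(1+h)/2$, gives $\mathrm E\widetilde\psi(h)\ge6\delta$.

Give $\omega\in\{\pm1\}^m$ the uniform prior. With probability at least $1-n^2/m$, the responses fall into different pairs. On that event, the posterior mean of $h(Y_i)$ is $\phi_\sigma(X_i)$. Hence

$$6\delta\le8\delta\,\mathrm EA+n^2/m.$$

For large $m$, some $\omega$ therefore has $\mathrm EA\ge1/2$.

In this model, consider the random function $g=(r-\operatorname{dist}(\cdot,\{Y_i:i\in I\}))_+$, with $g=0$ if $I$ is empty. For $r\le1$ it belongs to $\mathrm{Lip}$, and

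$$\widetilde\psi(g)\ge rA,\qquad\psi(g)\le\tfrac32r|I|(2r)^d.$$

Choose $(2r)^d=1/\{6(1+n\sigma^p)\}$. Since $\mathrm E|I|=n\sigma^p$, we obtain $\mathrm E\|\widetilde\psi-\psi\|_{\mathrm{Lip}}\ge r/4$. ∎

### B.8 Proof of Corollary 1

In (i), the sum in (1) is comparable to a geometric series with ratio different from one. It therefore has the order of its largest term. The second claim follows from Theorem 4(i) with $k\asymp n^{\alpha/(\alpha+p/\beta)}$.

In (ii), insert the bound of Example 1 into the sum and use $\tau<1/2$. For the lower bound, apply (3) with $k=\min(n,\lfloor\nu/2\rfloor)$ if $\nu\ge2$, and use $\rho_1\ge1/4$ otherwise. ∎
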